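\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5em}{}
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\vf}{\varphi}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Converse to the Theory of Tolerance Functions:\\
Decisive Rules for Assignments, Matchings\\ and Directed Tours Minimize Generalized Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selection rule assigns to each cost function $C$ a nonempty set of feasible solutions. It has a tolerance function if, when one cost is varied, every selected solution stays selected on the natural closed half-line, and all these half-lines have the same end point. Chistyakov and Pardalos proved that minimizing a strict generalized sum gives such a rule. We prove a converse in which no objective function is assumed. Let the costs range over an open interval, and let the rule be decisive: any feasible set of inclusions and exclusions can be enforced through the costs of the elements concerned. For assignments, perfect matchings, directed traveling salesman tours and set partitions, on complete structures of size at least $3$, $6$, $4$ and $3$ respectively, every such rule with a tolerance function solves
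\[
\sum_{x\in S}\vf_x(C(x))+b_S\to\min
\]
for some increasing homeomorphisms $\vf_x$ and constants $b_S$. For paths in a simple acyclic network with at least four vertices and a source--sink arc, this holds if and only if the network is $3$-connected. For label-invariant assignment rules the conclusion holds on every interval and without decisiveness. We deduce a Roberts-type theorem for decisive, non-bossy single-parameter mechanisms with continuous critical prices.
\end{abstract}

\section{Introduction.}

Let $\CS$ be a family of subsets of a finite set $X$, and let $C$ be a cost function on $X$. Chistyakov and Pardalos \cite{CP} developed the sensitivity analysis of the problem
\begin{equation}\label{e:DO}
\bigoplus_{x\in S}C(x)\to\min,\qquad S\in\CS,
\end{equation}
where $\oplus$ is an {\sf A}-operation, that is, a continuous, associative, commutative, monotone and unbounded substitute for addition on $[0,\infty)$ or for multiplication on $(0,\infty)$. For strictly monotone $\oplus$ their results give the following picture. The values of $C(x)$ for which an optimal solution $S$ stays optimal form a half-line, directed downwards if $x\in S$ and upwards if $x\notin S$. The end point of this half-line is the same for all optimal solutions. Its signed $\oplus$-distance from $C(x)$ is the \emph{tolerance function}, an invariant of the problem. This extends the classical theory of tolerances for sums \cite{Libura,GJM,CGP}. Recent work has dealt with simultaneous changes of several costs, again for prescribed objectives \cite{JT,JP}.

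In \cite[Section 3.2]{CP} problem \eqref{e:DO} appears as a special case of an arbitrary procedure for turning costs into an objective function, and one would like to know how far the theory reaches. By Acz\'el's theorem \cite{Aczel}, a strict {\sf A}-operation is ordinary addition after a change of scale. Can an essentially nonlinear objective have a tolerance function? Can a heuristic, which optimizes no stated objective at all?

We show that for several basic problems the answer is no. We consider an arbitrary rule that selects a set of solutions for each cost function. We assume that it has a tolerance function in the above sense, and that it is \emph{decisive}: elements can be forced into or out of the solution by extreme costs, as in the big-$M$ method. Theorem~\ref{t:main} states that for assignments, perfect matchings, directed tours and set partitions, apart from the smallest sizes, the rule solves
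\begin{equation}\label{e:add}
\sum_{x\in S}\vf_x(C(x))+b_S\to\min,\qquad S\in\CS .
\end{equation}
For paths in acyclic networks with a source--sink arc, the same conclusion holds exactly for the $3$-connected networks. The hypotheses concern one fixed family $\CS$. They do not ask for a ranking of the unselected solutions, or for consistency between different instances.

Rules that ignore the labels of the elements lead back to the operations of \cite{CP}. For assignments, matchings and tours, the decisive ones on $(0,\infty)$ correspond precisely to the strict {\sf A}-operations of multiplication (Theorem~\ref{t:sym}). For assignments we remove decisiveness and allow any interval of costs (Theorem~\ref{t:any}), which characterizes the strict {\sf A}-operations of addition as well. Thus associativity, an axiom in \cite{CP}, becomes a consequence of the existence of a tolerance function.

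The closest earlier results belong to mechanism design. Roberts \cite{Roberts} proved that, with unrestricted valuations, a truthful mechanism onto three or more outcomes maximizes an affine function. Nath and Sen \cite{NS} obtained this for non-bossy allocation rules in rich multi-parameter domains. When each agent holds a single number, truthfulness amounts to monotonicity \cite{Myerson} and imposes no additive form. Mishra and Quadir \cite{MQ} characterized non-bossy allocation rules for a single object, where no addition is involved. For networks with a source--sink arc, Archer and Tardos \cite{AT} derived from related axioms that a mechanism minimizes some function of the bids on the path, which need not be a sum. A different notion of non-bossiness, which includes payments, is studied in \cite{PSZ}. Our Theorem~\ref{t:mech} gives an additive form in the single-parameter setting: on the families above, a truthful, non-bossy and decisive mechanism with continuous critical prices minimizes \eqref{e:add}.

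The proofs use the theorems of Debreu \cite{Debreu} and Gorman \cite{Gorman} on separable functions. These need a function to act on, and the rule supplies one only for pairs of solutions that can be isolated from all others. The work lies in proving separability for such pairs, fitting the resulting scales together, and controlling the remaining pairs. The appearance of $3$-connectivity parallels Zaslavsky's theorem on multary quasigroups \cite{Zas}, which we do not use. We do not classify all families $\CS$; in particular, the undirected traveling salesman problem is left open.

Section~\ref{s:rules} contains the definitions and the main theorem. Sections~\ref{s:flat} and~\ref{s:seg} develop tools valid for every $\CS$. The main theorem is proved in Sections~\ref{s:ass} and~\ref{s:path}. Section~\ref{s:sym} treats label-invariant rules, and Section~\ref{s:mech} treats mechanisms.

\section{Selection rules.}\label{s:rules}

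Throughout, $X$ is finite, $\bigcup\CS=X$ and $\bigcap\CS=\varnothing$. Members of $\CS$ are called \emph{solutions}. Costs lie in a nondegenerate interval $I\subset\Rb$. For $C\in I^X$ we write $C_{x,\gamma}$ for the result of replacing $C(x)$ by $\gamma$.

\subsection{Definition.}
A \emph{rule} $\sigma$ assigns to every $C\in I^X$ a nonempty set $\sigma(C)\subset\CS$ of \emph{chosen} solutions. The \emph{stability set} of $S$ is $\Gamma_{x,S}(C)=\{\gamma\in I:S\in\sigma(C_{x,\gamma})\}$. The rule \emph{has a tolerance function} if:
\begin{itemize}
\item[(T)] for all $C$ and $x$ there is $\theta\in[-\infty,\infty]$ such that, for every $S\in\sigma(C)$,
\[
\Gamma_{x,S}(C)=\{\gamma\in I:\gamma\le\theta\}\ \text{ if }x\in S,\qquad
\Gamma_{x,S}(C)=\{\gamma\in I:\gamma\ge\theta\}\ \text{ if }x\notin S.
\]
\end{itemize}
This expresses Lemma 4.5 and Theorems 4.7, 5.2, 5.4 and 6.2 of \cite{CP} without reference to an operation. A rule on an open interval is \emph{decisive} if:
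\begin{itemize}
\item[(D)] for all $C$, all $S\in\CS$ and all $Y\subset X$ there are $C'$, equal to $C$ outside $Y$, and $T\in\sigma(C')$ such that $T\cap Y=S\cap Y$.
\end{itemize}

\subsection{Additive rules.}
Let $I$ be open. A \emph{scale} is a family $\vf=(\vf_x)$ of increasing homeomorphisms $\vf_x:I\to\Rb$. Given $\vf$ and $C$, put $u(A)=\sum_{x\in A}\vf_x(C(x))$. A rule is \emph{additive} if
\[
\sigma(C)=\argmin_{S\in\CS}\bigl(u(S)+b_S\bigr)\quad\text{for all }C,
\]
for some scale and some real constants $b_S$. Additive rules clearly satisfy (T) and (D). We call $\CS$ \emph{rigid} if, conversely, every rule satisfying (T) and (D) is additive. All open intervals are order-isomorphic, so rigidity does not depend on $I$.

\subsection{Theorem.}\label{t:main}
{\itshape The following families are rigid:
\begin{itemize}
\item[\rm(a)] the assignments of order $n\ge3$, i.e., the perfect matchings of $K_{n,n}$;
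\item[\rm(b)] the tours on $n\ge4$ cities, i.e., the Hamiltonian cycles of the complete digraph;
\item[\rm(c)] the perfect matchings of $K_n$, for even $n\ge6$;
\item[\rm(d)] the partitions of an $n$-set, $n\ge3$, where $X$ consists of its nonempty subsets.
\end{itemize}
{\rm(e)} Let $G$ be an acyclic digraph without parallel arcs and with at least four vertices. Suppose that it contains the arc $st$, and that every vertex and arc lies on an $s$--$t$ path. Then the family of $s$--$t$ paths is rigid if and only if the underlying graph of $G$ is $3$-connected.}

\medskip
We begin with consequences of (T) alone. Say that $C'$ is \emph{more favorable to $S$} than $C$ if $C'\le C$ on $S$ and $C'\ge C$ on $X\setminus S$.

\subsection{Lemma.}\label{l:basic}
{\itshape Let $\sigma$ satisfy {\rm(T)} on any interval, and let $S\in\sigma(C)$.
\begin{itemize}
\item[\rm(a)] If $C'$ is more favorable to $S$ than $C$, then $\sigma(C')$ consists of those $T\in\sigma(C)$ that agree with $S$ at every $x$ with $C'(x)\ne C(x)$.
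\item[\rm(b)] If $T\in\sigma(C')$ and $C'=C$ on $S\sd T$, then $T\in\sigma(C)$.
\item[\rm(c)] For every $T\in\CS$ the set $\{C':T\in\sigma(C')\}$ is closed in $I^X$.
\end{itemize}}

\begin{proof}
(a) It suffices to change one cost, say $C'=C_{x,\gamma}$ with $x\in S$ and $\gamma<C(x)$. By (T), every $T\in\sigma(C)$ containing $x$ belongs to $\sigma(C')$; in particular $S$ does. Let $\theta$ be given by (T) for $C'$ and $x$. Since $C(x)\in\Gamma_{x,S}(C')$, we have $\theta\ge C(x)>\gamma$. Hence every $T\in\sigma(C')$ contains $x$ and belongs to $\sigma(C)$.

(b) Outside $S\sd T$ choose, for each element, whichever of $C(x)$, $C'(x)$ is more favorable to $S$, and therefore to $T$. By (a), the resulting cost function $C''$ satisfies $T\in\sigma(C'')\subset\sigma(C)$.

(c) Let $C_k\to C_0$ and $T\in\sigma(C_k)$. Move each coordinate of $C_0$ strictly in favor of $T$, unless an end point of $I$ prevents this. Every cost function so obtained is more favorable to $T$ than some $C_k$, so $T$ is chosen there. Stability sets are closed in $I$, so we may return the coordinates to their values in $C_0$ one after another.
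\end{proof}

From here to the end of Section~\ref{s:path}, $I=\Rb$ and $\sigma$ satisfies (T) and (D).

\subsection{Thresholds.}\label{ss:line}
Fix $C$ and $x$. Consider the set of $\gamma$ for which some member of $\sigma(C_{x,\gamma})$ contains $x$, and the set for which some member avoids $x$. Both are closed, both are nonempty by (D), and they cover $\Rb$. So they have a common point $\theta$. By Lemma~\ref{l:basic}(a), the solutions chosen for $\gamma<\theta$ are the members of $\sigma(C_{x,\theta})$ containing $x$, and those chosen for $\gamma>\theta$ are the members avoiding $x$. We call $\theta$ the \emph{threshold} of $x$.

\subsection{Faces.}
A \emph{face} is a nonempty subfamily $F\subset\CS$ obtained by requiring some elements and forbidding others. Its \emph{free set} is $X_F=\bigcup F\setminus\bigcap F$, and we regard $F$ as a family on $X_F$. For $C\in\Rb^{X_F}$, condition (D) gives an extension $C'\in\Rb^X$ with $\sigma(C')\cap F\ne\varnothing$. Put
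\begin{equation}\label{e:face}
\sigma_F(C)=\sigma(C')\cap F.
\end{equation}
By Lemma~\ref{l:basic}(b), every extension for which the right side is nonempty gives the same set.

\subsection{Lemma.}
{\itshape The rule $\sigma_F$ satisfies {\rm(T)} and {\rm(D)}.}

\begin{proof}
For (D), enlarge $Y$ by $X\setminus X_F$. For (T), fix $C$ and $x\in X_F$. By (D) and Lemma~\ref{l:basic}(a), there is one extension $C'$, sufficiently favorable to $F$ outside $X_F$, such that a member of $F$ containing $x$ and a member of $F$ avoiding $x$ are each chosen somewhere on the line $\gamma\mapsto C'_{x,\gamma}$. By Section~\ref{ss:line}, a member of $F$ is then chosen at every point of this line. So \eqref{e:face} holds along the whole line, and (T) follows.
\end{proof}

\section{Flat pairs.}\label{s:flat}

\subsection{Definition.}
Let a scale be defined at least on $S\sd T$. The pair $(S,T)$ is \emph{flat} if $u(S)-u(T)$ takes finitely many values on the set of \emph{ties} $\{C:S,T\in\sigma(C)\}$. For $S,T\in F$, by \eqref{e:face}, this means the same for $\sigma$ and for $\sigma_F$. A scale \emph{fits} $F$ if all pairs in $F$ are flat.

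The scale of an additive rule fits $\CS$. The converse is a local-to-global argument of the kind used for weakly monotone rules in \cite{SY}.

\subsection{Lemma.}\label{l:int}
{\itshape If a scale fits $\CS$, then $\sigma$ is additive with this scale.}

\begin{proof}
Use the numbers $u_x=\vf_x(C(x))$ as coordinates. All ties between distinct solutions lie in a finite union of hyperplanes. On each open chamber of this arrangement $\sigma$ is single-valued, and hence constant by Lemma~\ref{l:basic}(c). Suppose chambers with values $S\ne T$ share a facet. Both solutions are chosen on the facet, so $u(S)-u(T)$ is constant there. By Lemma~\ref{l:basic}(a) it is smaller on the side of $S$.

Consider the vector field that equals the incidence vector of the chosen solution on each chamber. Its jump across every facet is normal to that facet. Its distributional curl therefore vanishes, and it is the gradient of a continuous piecewise affine function $V$. When a generic line with direction $d$ passes from the side of $S$ to the side of $T$, the slope of $V$ falls from $\sum_{x\in S}d_x$ to $\sum_{x\in T}d_x$. Hence $V$ is concave, and is the minimum of its affine pieces. Pieces with equal gradients coincide. By (D) and Lemma~\ref{l:basic}(a), every solution is chosen on an open set. Thus $V=\min_S(u(S)+b_S)$, and $\sigma$ agrees with the corresponding additive rule on all chambers.

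For either rule, if $S$ is chosen at a point, then it is chosen on the open orthant of points strictly more favorable to $S$. So the set where $S$ is chosen is the closure of a union of chambers, and the two rules agree everywhere.
\end{proof}

\subsection{Lemma.}\label{l:third}
{\itshape Let $S,T$ belong to a face $F$, and let $z\in X_F\setminus(S\sd T)$. Suppose that $(S,R)$ and $(T,R)$ are flat for every $R\in F$ that differs from $S$ at $z$. Then $(S,T)$ is flat.}

\begin{proof}
Let $S,T\in\sigma_F(C)$. Move $C(z)$ to its threshold for $\sigma_F$. This does not change $u(S)-u(T)$, and now $S$, $T$ and some $R$ as in the statement are all chosen. So
$u(S)-u(T)=(u(S)-u(R))-(u(T)-u(R))$ lies in a fixed finite set.
\end{proof}

\section{Segments and triangles.}\label{s:seg}

\subsection{Walls.}
A \emph{segment} is a face $\{S,T\}$ with two members. Its \emph{wall} $W\subset\Rb^D$, where $D=S\sd T$, is the set of ties of $\sigma_{\{S,T\}}$. By Section~\ref{ss:line}, $W$ meets each line parallel to an axis exactly once. For every $z\in D$ it is therefore the graph of a function $g$ of the variables in $D\setminus\{z\}$. By Lemma~\ref{l:basic}, $g$ is continuous and strictly monotone in each variable, in a fixed direction. It is also onto $\Rb$ in each variable.

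Since $W$ is connected, the segment is flat if and only if $W$ is a level set of $u(S)-u(T)$. A set $A\subset D$ \emph{splits} $W$ if, for $a,a'\in\Rb^A$ and $b,b'\in\Rb^{D\setminus A}$,
\[
(a,b),\ (a',b),\ (a,b')\in W\quad\text{imply}\quad(a',b')\in W.
\]

A \emph{triangle} is a face $\{S_1,S_2,S_3\}$ whose three \emph{arms} are nonempty. Here the arm $A_i$ of $S_i$ is the set of elements at which $S_i$ differs from both other members. Each pair $\{S_i,S_j\}$ in a triangle is a segment, with wall $W_{ij}\subset\Rb^{A_i}\times\Rb^{A_j}$. By Lemma~\ref{l:third}, if two sides of a triangle are flat, so is the third.

\subsection{Lemma.}\label{l:tri}
{\itshape In a triangle, any two of the relations $(a_1,a_2)\in W_{12}$, $(a_2,a_3)\in W_{23}$ and $(a_1,a_3)\in W_{13}$ imply the third. The arm $A_1$ splits $W_{12}$.}

\begin{proof}
At least one of the three solutions is chosen by the rule of the triangle. By \eqref{e:face}, two of the relations force all three solutions to be chosen, which gives the third relation.

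Now let $(a,b),(a',b),(a,b')\in W_{12}$, and choose $c$ with $(b,c)\in W_{23}$. We obtain in turn $(a,c),(a',c)\in W_{13}$, then $(b',c)\in W_{23}$, and finally $(a',b')\in W_{12}$.
\end{proof}

\subsection{The theorems of Gorman and Debreu.}\label{ss:GD}
Let $g$ be as above. A set $A$ of its variables is \emph{separable} if the order of $g(a,b)$ and $g(a',b)$, for $a,a'\in\Rb^A$, does not depend on $b$. Since $g$ is a monotone bijection in each variable, it is enough to require this for equality. So a set $A\subset D\setminus\{z\}$ is separable if and only if it splits $W$. We use two classical results, valid for continuous functions that are strictly monotone in each variable.
\begin{itemize}
\item[(i)] (Gorman \cite{Gorman}.) If $A$ and $B$ are separable and intersect, and neither contains the other, then $A\cup B$, $A\cap B$, $A\setminus B$ and $A\sd B$ are separable.
\item[(ii)] (Debreu \cite{Debreu}.) Divide the variables into $k\ge3$ nonempty groups $a_1,\dots,a_k$. If every union of groups is separable, then $\psi\circ g=\sum_i\psi_i(a_i)$ for some continuous $\psi_i$ and some continuous strictly increasing $\psi$.
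\end{itemize}
In our case the range of $\psi$ is the range of $\psi_1$ shifted by any value of $\sum_{i>1}\psi_i$. It is thus an interval invariant under a nonzero translation, and so equals $\Rb$. Hence $\psi$ is a homeomorphism of $\Rb$, and so is each $\psi_i$ in each of its variables.

\subsection{Lemma.}\label{l:pairs}
{\itshape Let $|D|\ge4$, and join $x,y\in D$ when $\{x,y\}$ splits $W$. If a component of this graph contains all elements of $D$ except possibly one, then some scale fits the segment.}

\begin{proof}
If $\{x,y\}$ and $\{y,w\}$ split $W$, solve for a fourth variable and apply (i) to see that $\{x,w\}$ splits $W$. So for some $z$ all pairs in $D\setminus\{z\}$ are separable. By (i), all subsets of $D\setminus\{z\}$ are separable. Apply (ii) to single variables, and absorb signs so that all the functions are increasing.
\end{proof}

\subsection{Blocks.}
Let a scale be defined on $A\subset D$. We call $A$ a \emph{block} of the segment $\{S,T\}$ if $W$ is invariant under all changes of the costs in $A$ that preserve $u(S\cap A)-u(T\cap A)$. Subsets of blocks are blocks. Scales $\vf,\psi$ are \emph{proportional} on $A$ if $\psi_x=\lambda\vf_x+\mu_x$ for all $x\in A$, with a common $\lambda>0$.

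\subsection{Lemma.}\label{l:block}
{\itshape
{\rm(a)} A segment is flat if and only if $D$ is a block. If $D\setminus\{z\}$ is a nonempty block, then $\vf_z$ can be chosen so that the segment is flat.

{\rm(b)} The union of two intersecting blocks is a block.

{\rm(c)} If the side $(S_1,S_2)$ of a triangle is flat, then $A_1$ is a block of $(S_1,S_3)$.

{\rm(d)} If $|D|\ge3$, $|A|\ge2$ and $A$ is a block for two scales, then they are proportional on $A$.}

\begin{proof}
(a) The first assertion is clear. If $D\setminus\{z\}$ is a block, then on $W$ the cost of $z$ is a monotone bijective function of the signed sum of the other $u_x$. Its inverse, with the appropriate sign, is $\vf_z$.

(b) In the signed coordinates $\pm u_x$, a block $A$ means invariance under translations supported on $A$ with sum zero. For two intersecting sets these translations generate those for the union.

(c) Let $(a,c)\in W_{13}$ and let $a'$ have the same signed sum as $a$. Choose $b$ with $(a,b)\in W_{12}$. Then $(a',b)\in W_{12}$, and Lemma~\ref{l:tri} gives $(b,c)\in W_{23}$ and $(a',c)\in W_{13}$.

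(d) We may assume $A=\{x,y\}$. Every point of the $(x,y)$-plane lies on a section of $W$ obtained by fixing the other costs. This section is a graph, and it contains the level curves of $\pm\vf_x\pm\vf_y$ and of $\pm\psi_x\pm\psi_y$ through the point. So these curves coincide, and $\pm\psi_x\pm\psi_y$ is a function of $\pm\vf_x\pm\vf_y$. This is Pexider's equation, whose continuous solutions are affine with a common slope \cite{Aczel}.
\end{proof}

\subsection{Taut faces.}\label{ss:taut}
A face is \emph{taut} if any two scales fitting it are proportional on its free set. By Lemma~\ref{l:block}(d), this holds if the sets $D$ of its segments with $|D|\ge3$ form a connected hypergraph on the free set.

Assignments of order at least $2$ and perfect matchings of $K_n$ with $n\ge4$ are taut, since every $4$-cycle is such a set $D$. Tours on at least three cities are taut as well. Indeed, requiring all but three arcs of a tour gives a segment with $|D|=6$. Exchanging two consecutive cities is a step along such a segment, and these steps connect all tours.

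\subsection{Lemma.}\label{l:glue}
{\itshape Let $\mathcal F$ be a collection of rigid faces and let $\Lambda$ be a graph with vertex set $X$. Assume the following.
\begin{itemize}
\item[\rm(G1)] If $Y$ is a vertex or an edge of $\Lambda$, then $Y$ is free in some member of $\mathcal F$. Any two such members are joined by a chain in $\mathcal F$ in which consecutive faces intersect in a taut face where $Y$ is free.
\item[\rm(G2)] Each $X_F$, $F\in\mathcal F$, induces a connected subgraph of $\Lambda$, and the cycles of these subgraphs span the real cycle space of $\Lambda$.
\end{itemize}
Then one scale fits all members of $\mathcal F$.}

\begin{proof}
Let $\vf^F$ fit $F$, with $\vf^F_y(0)=0$. By (G1) for vertices, $\vf^F_y=e^{\lambda_F(y)}\psi_y$ with $\psi_y$ independent of $F$. By (G1) for edges, $\omega(y,y')=\lambda_F(y')-\lambda_F(y)$ is independent of $F$ for each edge $yy'$. By (G2), $\omega$ sums to zero around every cycle, so $\omega(y,y')=\lambda(y')-\lambda(y)$ for some $\lambda:X\to\Rb$. The difference $\lambda-\lambda_F$ is constant on $X_F$. Hence $\vf_y=e^{\lambda(y)}\psi_y$ fits every $F$.
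\end{proof}

\section{Assignments, tours and matchings.}\label{s:ass}

\subsection{Lemma.}\label{l:base}
{\itshape Assignments of order $3$ and tours on $4$ cities are rigid.}

\begin{proof}
In both cases there are six solutions, each element lies in exactly two, and two solutions share at most one element. So we may view the solutions as the vertices of a graph and the elements as its edges, each solution being the set of edges at its vertex. For assignments the graph is $K_{3,3}$, with the even and the odd permutations as its classes. For tours it is the octahedron, with each tour opposite to its reversal.

Three vertices form a triangle in the sense of Section~\ref{s:seg} unless they include all neighbors of a fourth vertex. The only exceptions are the two classes of $K_{3,3}$. In a triangle $\{P,Q,R\}$, the arm of $P$ consists of the edges from $P$ to vertices outside the triple, together with $QR$ if that edge exists. By Lemma~\ref{l:int} it suffices to find a scale for which all pairs are flat.

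1. Let $P,P'$ be nonadjacent. They have the same set $N$ of neighbors, and $|N|\ge3$. By Lemma~\ref{l:tri}, their wall is split by each of the arms
\[
A^V=\{PU:U\in N,\ U\ne V\}\cup\{P'V\},\qquad V\in N.
\]
For distinct $U,V,V'\in N$, both $A^V$ and $A^{V'}$ contain $PU$ and omit $P'U$. Solving for the cost of $P'U$ and applying Gorman's theorem, we find that $A^V\setminus A^{V'}=\{PV',P'V\}$ splits the wall. These pairs form a connected graph. By Lemma~\ref{l:pairs}, some scale fits $(P,P')$.

2. \emph{Assignments.} Let the classes be $\{E_1,E_2,E_3\}$ and $\{O_1,O_2,O_3\}$, put $x_{ij}=E_iO_j$, and let $\{j,k,l\}=\{1,2,3\}$. Take a scale on the $x_{1j},x_{2j}$ that fits $(E_1,E_2)$. In the triangle $\{E_1,E_2,O_j\}$ the arm of $O_j$ is $\{x_{3j}\}$. By Lemma~\ref{l:block}(c),(a) we can extend the scale to $x_{3j}$ so that $(E_1,O_j)$ is flat. Then $(E_2,O_j)$ and $(O_j,O_k)$ are flat, as third sides of triangles containing $E_1$.

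The triangles $\{O_j,O_k,E_3\}$ and $\{O_j,O_l,E_3\}$ show that $\{x_{1j},x_{2j},x_{3k}\}$ and $\{x_{1j},x_{2j},x_{3l}\}$ are blocks of $(O_j,E_3)$. By Lemma~\ref{l:block}(b),(a) this pair is flat. Finally, $(E_1,E_3)$ and $(E_2,E_3)$ are third sides of triangles containing $O_1$.

3. \emph{Tours.} Let the opposite pairs be $P,P'$; $Q,Q'$; $R,R'$. Let $\vf$ fit $(P,P')$ and let $\psi$ fit $(Q,Q')$. By Lemma~\ref{l:block}(c), the segment $(P,Q)$ has the $\vf$-block $\{PR,PR',PQ',P'Q\}$ and the $\psi$-block $\{QR,QR',PQ',P'Q\}$. By Lemma~\ref{l:block}(d) we may normalize $\psi$ to equal $\vf$ on $\{PQ',P'Q\}$. Extend $\vf$ to $QR$ and $QR'$ by $\psi$. Then $(P,Q)$ is flat. In the same way extend $\vf$ to $Q'R$ and $Q'R'$ so that $(P,Q')$ is flat. Now $\vf$ is defined on all twelve elements.

The triangles formed by $P,R$ with $P'$, $Q$ and $Q'$ give the following blocks of $(P,R)$:
\[
\{PQ,PQ',PR',P'R\},\qquad\{PQ',PR',QR\},\qquad\{PQ,PR',Q'R\}.
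\]
They share $PR'$ and cover $P\sd R$, so $(P,R)$ is flat. Likewise $(P,R')$ is flat. Every other pair is the third side of a triangle containing $P$.
\end{proof}

\subsection{Lemma.}\label{l:disj}
{\itshape Let $S,T$ be disjoint assignments of order $n\ge4$, or disjoint tours on $n\ge4$ cities. Then there is a set $Z$, disjoint from $S\cup T$, such that some solution $R\subset S\cup T\cup Z$ meets $Z$, and every such $R$ meets both $S$ and $T$.}

\begin{proof}
For the last assertion it suffices that $S$ be the only solution in $S\cup Z$ and $T$ the only solution in $T\cup Z$.

1. \emph{Assignments.} If $S\cup T$ has a cycle of length at least $6$, let $Z$ consist of one chord joining vertices at distance $3$ on it. The chord extends to an assignment within $S\cup T\cup Z$, and distinct assignments differ in at least two edges each.

Otherwise $S\cup T$ consists of at least two $4$-cycles. Take $(i,j)\in S$ and $(k,l)\in T$ on different cycles, and put $Z=\{(i,l),(k,j)\}$. Some assignment in $S\cup T$ contains $(i,j)$ and $(k,l)$, and we may replace these edges by $Z$. Neither $S$ nor $T$ contains both edges, so $Z$ is as required.

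2. \emph{Tours.} Distinct tours differ in at least three arcs each. So it suffices to find a tour with exactly one or two arcs outside $S\cup T$, and to let $Z$ consist of these arcs. Label the cities by $\mathbb Z_n$ so that $S$ is $i\mapsto i+1$, and let $T$ be $i\mapsto\tau(i)$. Put $j=\tau(i)$, and take any $k$ among $j,j+1,\dots,i-1$. Replacing the arcs $(i,i+1)$, $(j-1,j)$, $(k,k+1)$ of $S$ by
\[
(i,j),\qquad(j-1,k+1),\qquad(k,i+1)
\]
gives a tour. None of the new arcs is in $S$, and the first is in $T$. Suppose that all three lie in $T$ for every choice of $i$ and $k$. Then $\tau(j-1)=k+1$ for every allowed $k$, so there is only one such $k$, and $k=j=i-1$. Thus $\tau(i)=i-1$ for all $i$, while $\tau(j-1)=j+1$. This forces $n=3$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(a)--(c).}
In each case we apply Lemma~\ref{l:glue} with $\Lambda$ the line graph of a graph $H$ whose edge set is $X$. Call three edges at a vertex of $H$ a \emph{claw}. Modulo the $3$-cycles of $\Lambda$ given by claws, a cycle of $\Lambda$ is determined by the closed walk that it traces in $H$. Hence, if $4$-cycles span the cycle space of $H$, then claws and $4$-cycles of $H$ span that of $\Lambda$.

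For (a) and (b) we use induction on $n$, starting from Lemma~\ref{l:base}. Let $F_x$ be the face of solutions containing $x$. It is a family of the same kind of size $n-1$, and so is rigid. We check (G1) and (G2) for $\mathcal F=\{F_x:x\in X\}$. A nonempty intersection of two of these faces is a family of the same kind of size $n-2$, and is taut by Section~\ref{ss:taut}. The subgraph induced on each free set is the graph $\Lambda$ for size $n-1$, which is connected.

\smallskip
1. \emph{Assignments, $n\ge4$.} Take $H=K_{n,n}$ and view $X$ as an $n\times n$ board. Let $Y$ be one cell, or two cells in a line. The cells $x$ for which $Y$ is free in $F_x$ form a board with sides at least $3$ and $2$. Two of them in different rows and columns may be consecutive in a chain, and this relation connects such a board. This gives (G1). The $4$-cycles span the cycle space of $H$, and each claw or $4$-cycle misses a row and a column. This gives (G2).

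\smallskip
2. \emph{Tours, $n\ge5$.} Let $H$ be the bipartite graph in which the arc $(a,b)$ joins the tail $a$ to the head $b$. An arc $y\ne x,x'$ is free in $F_x\cap F_{x'}$ exactly when $x,x',y$ lie on a common tour.

For $Y=\{y\}$, the relevant arcs $x$ are those of the problem on $n-1\ge4$ cities obtained by contracting $y$. They are connected by the relation of lying on a common tour, since exchanging two consecutive cities preserves an arc.

For $Y=\{(a,b),(a,c)\}$, the relevant arcs are $(b,d)$, $(c,d)$, $(d,e)$ and $(d,a)$, where $d\ne e$ range over the remaining cities, of which there are at least two. They are connected by the permitted steps
\[
(b,d)\sim(d,e)\sim(c,d),\qquad(b,d)\sim(c,e),\qquad(d,a)\sim(b,e).
\]
Two arcs with a common head are handled by reversing all arcs. This gives (G1).

A cycle of $H$ of length at least $8$ has a chord. A chordless $6$-cycle has the same three cities as its tails and its heads, and a fourth tail divides it into three $4$-cycles. So $4$-cycles span the cycle space. For distinct cities $a,b,c,d,e$, the claw $\{(a,b),(a,c),(a,d)\}$ is free in $F_{(b,e)}$, and the $4$-cycle with tails $a,b$ and heads $c,d$ is free in $F_{(c,e)}$. Claws with a common head are symmetric. This gives (G2).

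\smallskip
3. In both cases Lemma~\ref{l:glue} yields a scale for which every pair of intersecting solutions is flat. For disjoint $S,T$, take $Z$ from Lemma~\ref{l:disj}. Apply Lemma~\ref{l:third} to the face of solutions contained in $S\cup T\cup Z$ and to an element of $Z$ that is free in it. This shows that $(S,T)$ is flat. Lemma~\ref{l:int} completes the induction.

\smallskip
4. \emph{Perfect matchings, $n=2m\ge6$.} Take $H=K_n$. For each division of the vertices into two halves, the matchings between the halves form a face, which is rigid by (a). Let $\mathcal F$ consist of these faces.

Let $Y$ be one edge or two adjacent edges. The divisions in which all edges of $Y$ join the two halves are connected by exchanges of two vertices not incident with $Y$. The faces before and after an exchange intersect in the assignments of order $m-1\ge2$, with $Y$ free. This gives (G1).

Each free set induces a connected subgraph of $\Lambda$, and each claw or $4$-cycle lies in a free set. For oriented $3$-cycles of $K_n$ we have, modulo $4$-cycles,
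\[
[abc]=[adc]=[bdc]=[bac]=-[abc].
\]
So $4$-cycles span the real cycle space of $K_n$, and (G2) holds. The union of two perfect matchings is bipartite, so every pair lies in a member of $\mathcal F$. Lemmas~\ref{l:glue} and~\ref{l:int} finish the proof. \qed

\section{Partitions and paths.}\label{s:path}

In both families there is an element $z$, the whole set or the arc $st$, such that $O=\{z\}$ is the only solution containing $z$. Every pair $(O,P)$ with $P\ne O$ is a segment. By Lemmas~\ref{l:third} and~\ref{l:int}, the rule is additive once all these segments are flat for one scale.

\subsection{Proof of Theorem \ref{t:main}(d).}
If $Q\ne O$ arises from $P$ by merging several parts into one part $B$, then $\{O,P,Q\}$ is a triangle. The arm of $P$ is the set of merged parts, and the arm of $O$ is $(O\cup Q)\setminus\{B\}$.

Let $P$ be the partition into singletons. Every pair of singletons splits the wall of $(O,P)$, so by Lemma~\ref{l:pairs} some scale fits this segment. For each $B$ with $1<|B|<n$, let $Q_B$ be the partition whose only larger part is $B$. By Lemma~\ref{l:block}(c),(a), choose $\vf_B$ so that $(O,Q_B)$ is flat.

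Now use induction on the number of parts that are not singletons. If $Q$ has two such parts $B$ and $B'$, break either of them into singletons. Lemma~\ref{l:block}(c) shows that $(O\cup Q)\setminus\{B\}$ and $(O\cup Q)\setminus\{B'\}$ are blocks of $(O,Q)$. They intersect, so $(O,Q)$ is flat. \qed

\subsection{Proof of Theorem \ref{t:main}(e).}
Suppose first that the graph is $3$-connected. As in \cite{AT}, we measure paths against the arc $z=st$: write the wall of $(O,P)$ as $C(z)=f_P(C|_P)$. Vertices other than $s,t$ are called \emph{inner}, and $P[v,w]$ denotes the part of $P$ from $v$ to $w$.

\smallskip
1. Call paths $P,Q\ne O$ \emph{neighbors} if they differ only between two common vertices $v,w$ and are internally disjoint there. Then $\{O,P,Q\}$ is a triangle. By Lemma~\ref{l:tri}, $P[v,w]$ is separable in $f_P$. Moreover, given costs $b$ on $Q[v,w]$, choose costs $a$ on $P[v,w]$ such that $(a,b)$ is on the wall of $(P,Q)$. Then
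\begin{equation}\label{e:transfer}
f_Q(\cdot\,,b)=f_P(\cdot\,,a)\quad\text{as functions of the costs on }P\cap Q.
\end{equation}
By acyclicity, two paths through a given vertex or arc are joined by a chain of neighbors through that vertex or arc.

Given an increasing homeomorphism $\psi$ of $\Rb$, call an inner vertex $v$ \emph{good} if, for a path $P$ through $v$, the function $\psi\circ f_P$ is the sum of a function of the costs on $P[s,v]$ and a function of the costs on $P[v,t]$. By \eqref{e:transfer} this does not depend on $P$. We also call $s$ and $t$ good, and all other vertices \emph{bad}.

\smallskip
2. We choose $\psi$ so that some inner vertex is good. If an inner vertex $v$ lay on all paths other than $O$, then $\{s,v\}$ or $\{v,t\}$ would separate the graph. So, by Menger's theorem, two paths other than $O$ are internally disjoint.

Since $G-\{s,t\}$ is connected, the relation of sharing an inner vertex connects all paths other than $O$. Hence there are internally disjoint paths $P_1,P_2$ and a third path meeting both at inner vertices. After renumbering, the third path contains a subpath from an inner vertex $v$ of $P_1$ to an inner vertex $w$ of $P_2$ that is otherwise disjoint from both. Let $P$ consist of $P_1[s,v]$, this subpath and $P_2[w,t]$. It is a neighbor of $P_1$ and of $P_2$, so $P[v,t]$ and $P[s,w]$ are separable in $f_P$. Apply Section~\ref{ss:GD} to the groups $P[s,v]$, $P[v,w]$, $P[w,t]$. We obtain $\psi$ for which $v$ is good.

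\smallskip
3. An \emph{exit} of a vertex is the first good vertex on some path from it to $t$; a good vertex is its own exit. We claim that exits are unique. Otherwise take the last vertex $v$, in a topological order, with two exits. It is bad, and two of its successors have different exits. Take neighbors $P,Q$ that leave $v$ through these successors and first meet again at $w$. If neither had a good vertex strictly between $v$ and $w$, both successors would have the exit of $w$. So let $P$ have such a good vertex $q$. Write
\[
\psi\circ f_P=\alpha(a,b)+\beta(c,d),
\]
where $a,b,c,d$ are the costs on $P[s,v]$, $P[v,q]$, $P[q,w]$, $P[w,t]$. Fix $a_0,b_0,c_0,d_0$. Given $b$, choose $c$ with
\[
\alpha(a_0,b)+\beta(c,d_0)=\alpha(a_0,b_0)+\beta(c_0,d_0).
\]
As $P[v,w]$ is separable, the same equality holds with any $a$ in place of $a_0$. Subtracting, we get $\alpha(a,b)=\alpha(a,b_0)+\alpha(a_0,b)-\alpha(a_0,b_0)$. So $v$ is good, a contradiction.

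Symmetrically, each vertex has a unique \emph{entry}, the last good vertex on a path to it from $s$. Adjacent bad vertices have the same entry and the same exit. So a connected component of bad vertices is adjacent to only two other vertices. There are at least three good vertices, so $3$-connectivity implies that no vertex is bad.

\smallskip
4. All mixed differences of $\psi\circ f_P$ in two distinct variables now vanish, so it is a sum of functions of single costs. These are increasing homeomorphisms of $\Rb$. By \eqref{e:transfer}, the summand of an arc $x$ is independent of $P$ up to a constant. Take it as $\vf_x$, and put $\vf_z=\psi$. Then all pairs $(O,P)$ are flat, and the family is rigid.

\smallskip
5. Conversely, suppose the graph is not $3$-connected. It is $2$-connected, since every arc lies on a cycle with $z$. So it has a separating pair $\{p,q\}$. As $s$ and $t$ are adjacent, some component $K$ of $G-\{p,q\}$ contains neither of them. By acyclicity we may assume that every path meeting $K$ enters it from $p$ and leaves it to $q$. Let $N$ be the set of arcs with an end in $K$. Write $C(A)=\sum_{x\in A}C(x)$, and let $\sigma$ minimize
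\[
C(P\setminus N)+h\bigl(C(P\cap N)\bigr),\qquad h(r)=r+\max\{r,0\}.
\]
Any route through $K$ can be combined with any path to $p$ and any path from $q$. Hence, when $C(x)$ grows, the set of best paths containing $x$ stays the same and their value grows strictly and continuously. The values of paths avoiding $x$ do not change. This gives (T). Since $h$ has slopes $1$ and $2$, costs $\pm M$ with large $M$ give (D).

Suppose a scale $\vf$ fits, and let $P$ meet $K$. The sets $P\cap N$ and $O\cup(P\setminus N)$ are blocks of $(O,P)$ for the identity scale. By Lemma~\ref{l:block}(d), $\vf_x$ is affine for all $x\in P$, and also for $x=z$ unless $P\subset N$. In that case $\{p,q\}=\{s,t\}$, and the same lemma applied to a path through another component shows that $\vf_z$ is affine. So the wall of $(O,P)$ is a hyperplane. But its equation is $C(z)=C(P\setminus N)+h(C(P\cap N))$, a contradiction. \qed

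\subsection{Remark.}
The bounds on $n$ in Theorem~\ref{t:main}(a)--(d) are sharp. At the next smaller size there are two elements $x,y$ lying in exactly the same solutions. In the ordinary sum, replace $C(x)+C(y)$ by $g(C(x),C(y))$, where $g(a,b)=a+b+\max\{a,b\}$. The resulting rule satisfies (T) and (D). It is not additive: we have $g(0,6)=g(4,4)$ and $g(4,9)=g(8,6)$, but $g(0,9)\ne g(8,4)$, so $g$ does not have the level sets of any $\vf_x+\vf_y$.

\section{Label-invariant rules and {\sf A}-operations.}\label{s:sym}

A rule for assignments, tours or matchings is \emph{label-invariant} if it commutes with all permutations of the rows and of the columns, of the cities, or of the vertices, respectively. In each case the group acts transitively on $X$ and on $\CS$.

\subsection{Theorem.}\label{t:sym}
{\itshape Let $\CS$ be as in Theorem~{\rm\ref{t:main}(a)}, {\rm(b)} or {\rm(c)}, and let $I=(0,\infty)$. A rule is label-invariant and satisfies {\rm(T)} and {\rm(D)} if and only if it selects the optimal solutions of \eqref{e:DO} for a strict {\sf A}-operation of multiplication.}

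\begin{proof}
Suppose the rule has these properties. By Theorem~\ref{t:main} it is additive; normalize its scale by $\vf_x(1)=0$. For a relabeling $\pi$, the scale $(\vf_{\pi x})_x$ also fits $\CS$. By tautness, $\vf_{\pi x}=\lambda\vf_x$ for all $x$. Since $\pi$ has finite order, $\lambda=1$. So all $\vf_x$ equal one function $\vf$. At a constant cost function all solutions are chosen, by symmetry, so the $b_S$ are equal. Put $v\oplus w=\vf^{-1}(\vf(v)+\vf(w))$. This is the ordinary product transported by the increasing homeomorphism $e^{\vf}$ of $(0,\infty)$, and hence a strict {\sf A}-operation of multiplication \cite[Section 2.7]{CP}.

Conversely, such an operation makes $(0,\infty)$ a continuous group \cite[Section 6]{CP}, and therefore has the above form by Acz\'el's theorem \cite{Aczel}.
\end{proof}

In particular, such a rule minimizes the ordinary sum whenever the costs take only two values. So it is NP-hard to find a tour that it selects.

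For assignments, condition (D) can be dropped. This matters on $[0,\infty)$, where a cost cannot always be lowered far enough to force an element into the solution.

\subsection{Theorem.}\label{t:any}
{\itshape Let $I$ be any nondegenerate interval and $n\ge3$. A label-invariant rule for assignments of order $n$ satisfies {\rm(T)} if and only if there is a continuous strictly increasing $\vf:I\to\Rb$ such that
\[
\sigma(C)=\argmin_S\sum_{x\in S}\vf(C(x))\quad\text{for all }C.
\]}

\begin{proof}
Sufficiency is clear. For necessity we use Lemma~\ref{l:basic}, which does not rely on (D).

1. Let $S$ contain the cells $(i,j)$ and $(k,l)$, and let
\[
C(i,j)=a,\quad C(i,l)=b,\quad C(k,j)=a',\quad C(k,l)=b'.
\]
A \emph{swap} replaces these two cells by $(i,l)$ and $(k,j)$, giving an assignment $S'$. Write $ab\preceq a'b'$ if $S\in\sigma(C)$ for some $C$ with these four entries. By invariance this relation on $I^2$ does not depend on $S$ or on the two cells. Exchanging the roles of the cells gives
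\begin{equation}\label{e:rev}
ab\preceq a'b'\iff b'a'\preceq ba.
\end{equation}
By Lemma~\ref{l:basic}(b),
\begin{equation}\label{e:swap}
\text{if }S\in\sigma(C),\text{ then}\quad S'\in\sigma(C)\iff a'b'\preceq ab.
\end{equation}

Consider the matrix with first row $(a,b,\dots,b)$ and all other rows $(a',b',\dots,b')$. A chosen assignment witnesses $ab\preceq a'b'$ if it contains $(1,1)$, and $a'b'\preceq ab$ if it does not. So $\preceq$ is complete. By \eqref{e:swap}, $ab\preceq a'b'$ holds exactly when some chosen assignment contains $(1,1)$. So $\preceq$ is closed, by Lemma~\ref{l:basic}(c).

If the rows are constant, all assignments are chosen, so the pairs $aa$ are all equivalent. All assignments are also chosen when every row equals $(a',b,\dots,b)$. Lowering the entry $(1,1)$ to $a<a'$ leaves only those containing that cell. By \eqref{e:swap}, $ab\prec a'b$. By \eqref{e:rev}, the relation is also strictly monotone in the second coordinate.

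2. Let $a_1b_1\preceq a_2b_2\preceq a_3b_3$. Form the matrix with rows $(a_i,b_i,\dots,b_i)$, repeating the third row as needed. Start from any chosen assignment. By \eqref{e:swap} we can pass column $1$ from a later row to row $2$, and from row $2$ to row $1$, remaining in $\sigma$. Hence $a_1b_1\preceq a_3b_3$, and $\preceq$ is transitive.

Next let $ab\preceq a'b'$ and $bc\preceq b'c'$. Form the matrix with first row $(a,b,c,\dots,c)$ and all other rows $(a',b',c',\dots,c')$. By \eqref{e:rev} and \eqref{e:swap} we can pass row $1$ from a later column to column $2$, and from column $2$ to column $1$. Hence $ac\preceq a'c'$. Applying this twice, with \eqref{e:rev}, gives the triple cancellation condition:
\[
ab\preceq a'b',\quad c'b'\preceq cb,\quad cd\preceq c'd'\qquad\text{imply}\qquad ad\preceq a'd'.
\]
A continuous weak order on a product of two connected spaces, which depends on both coordinates and satisfies triple cancellation, is represented by a sum of two continuous functions \cite[Theorem III.4.1]{Wakker}. Since the pairs $aa$ are equivalent, we may take this sum to be $\vf(a)-\vf(b)$, with $\vf$ strictly increasing. Put $u_{ij}=\vf(C(i,j))$ and $u(S)=\sum_{(i,j)\in S}u_{ij}$. Now \eqref{e:swap} says that
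\begin{equation}\label{e:local}
\text{a swap that does not increase $u(S)$ takes a chosen assignment to a chosen one.}
\end{equation}

3. Let $S$ minimize $u(S)$. Linear programming duality gives $p_i,q_j$ with $p_i+q_j\le u_{ij}$ and equality on $S$. Put
\[
v_{ij}=\max\{p_i+q_j,\,m\},\qquad m=\min_{i,j}u_{ij}.
\]
Then $m\le v\le u$ and $v=u$ on $S$. So $v=\vf\circ C'$ for some $C'\in I^X$, and $S$ is optimal for $v$. Order the rows so that $p_i$ is nondecreasing and the columns so that $q_j$ is nonincreasing. The convexity of $r\mapsto\max\{r,m\}$ gives the Monge inequalities (cf.\ \cite{BKR})
\[
v_{ij}+v_{kl}\le v_{il}+v_{kj}\qquad(i<k,\ j<l).
\]
So removing inversions leads from any assignment to the diagonal one by swaps that do not increase the $v$-cost. By \eqref{e:local} the diagonal assignment is chosen at $C'$. The swaps leading to it from the optimal assignment $S$ all preserve the cost. Reversing them gives $S\in\sigma(C')$. Since $C$ is more favorable to $S$ than $C'$, we get $S\in\sigma(C)$.

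4. Suppose that $T\in\sigma(C)$ is not optimal. Move every cost strictly in favor of $T$, where $I$ permits, by so little that $T$ is still not optimal. An optimal $S$ for the new costs is chosen there, by step 3. By Lemma~\ref{l:basic}(a), no cost in $S\sd T$ was moved. So the costs on $T\setminus S$ equal $\min I$, and those on $S\setminus T$ equal $\max I$. Then $T$ is cheaper than $S$, a contradiction.
\end{proof}

\subsection{Corollary.}
{\itshape Let $I=[0,\infty)$ and $n\ge3$. A rule for assignments of order $n$ is label-invariant and satisfies {\rm(T)} with $\theta<\infty$ throughout if and only if it selects the optimal solutions of \eqref{e:DO} for a strict {\sf A}-operation of addition.}

\begin{proof}
Sufficiency is proved in \cite{CP}. For necessity take $\vf$ from Theorem~\ref{t:any}, with $\vf(0)=0$. If $\vf$ were bounded, choose $b$ with $2\vf(b)>\sup\vf$. In the matrix with first row $(\gamma,b,\dots,b)$ and other rows $(b,0,\dots,0)$, the cell $(1,1)$ would be used for every $\gamma$, contrary to $\theta<\infty$. So $\vf$ is a homeomorphism of $[0,\infty)$, and $v\oplus w=\vf^{-1}(\vf(v)+\vf(w))$ is the required operation.
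\end{proof}

\section{Truthful mechanisms.}\label{s:mech}

\subsection{Definition.}
Let $I$ be open, let each $x\in X$ belong to a separate agent with private cost $C(x)$, and let $a:I^X\to\CS$ be a single-valued allocation rule. It is \emph{truthful} if there are \emph{critical prices} $\theta_x(C)$, independent of $C(x)$, such that $x\in a(C)$ when $C(x)<\theta_x(C)$ and $x\notin a(C)$ when $C(x)>\theta_x(C)$. This is the usual condition for the existence of truthful payments \cite{Myerson}. The rule is \emph{non-bossy} if a change of $C(x)$ that does not affect whether $x$ is used leaves $a(C)$ unchanged. It is decisive if $C\mapsto\{a(C)\}$ satisfies (D).

\subsection{Theorem.}\label{t:mech}
{\itshape Let $\CS$ be rigid, for instance one of the rigid families in Theorem~{\rm\ref{t:main}}. Every truthful, non-bossy and decisive allocation rule with continuous critical prices selects, for every $C$, a minimizer of \eqref{e:add}, for one scale $\vf$ and one family of constants $b_S$.}

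\begin{proof}
Let $S\in\sigma(C)$ mean that $a(C_k)=S$ for some sequence $C_k\to C$. Then $a(C)\in\sigma(C)$, the rule $\sigma$ is decisive, and the set on which it chooses a given solution is closed. It remains to verify (T) with $\theta=\theta_x(C)$.

Let $S\in\sigma(C)$ and $x\in S$; the case $x\notin S$ is symmetric. If $\gamma<\theta$, then $\gamma<\theta_x(C_k)$ for large $k$. So $x$ is used at $(C_k)_{x,\gamma}$, and non-bossiness gives $a((C_k)_{x,\gamma})=S$. Hence $S\in\sigma(C_{x,\gamma})$, and by closedness the same holds for $\gamma=\theta$. If $\gamma>\theta$, then by continuity $x$ is unused throughout a neighborhood of $C_{x,\gamma}$, so $S\notin\sigma(C_{x,\gamma})$. Thus $\sigma$ satisfies (T) and (D), and is additive.
\end{proof}

\end{document}
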